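# The cost of batching in the estimation of entropy-regularized optimal transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werenski, Murphy and Aeron estimate the entropy-regularized optimal transport (EOT) map by averaging in-sample estimates over $k$ batches of size $m=n/k$. They bound the squared $L^2$-error by $O(n^{-1/3})$ for $k=n^{1/3}$, and conjecture the rate $n^{-1}$ for Gaussian measures. We determine the error up to constants for every nondegenerate Gaussian pair, every regularization $\varepsilon$ and every $k$. Apart from explicit logarithmic factors it is $n^{-1}+m^{-\beta}$, where $\beta=\min\{2,(\sqrt{1+8/\rho^2}-1)/2\}$ and $\rho$ is the largest canonical correlation of the optimal coupling. The conjecture therefore holds for all Gaussian pairs exactly when $k=n^{o(1)}$. For $k=n^{1/3}$ it fails below an explicit value of $\varepsilon$. We also prove lower bounds for averages of arbitrary per-batch statistics. They show that at this batch size no bias correction improves the exponent $1/3$ for all subGaussian measures and all $\varepsilon$.

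## 1 Introduction

Entropic regularization makes optimal transport easier to compute [4] and to estimate. For compactly supported measures and fixed $\varepsilon$, the EOT map can be learned from $n$ samples with squared error $O(n^{-1})$ [13]. The same rate is known when one measure is finitely supported and the other is subGaussian [6]. Less is known when both supports are unbounded; see the comparison in [6, Table 1].

Werenski, Murphy and Aeron [15] treat this case with an estimator of Stromme [14], which averages over $k$ batches of size $m$. For a subGaussian source and a compactly supported or strongly log-concave target, they bound the squared error by $k^{-1}+m^{-1/2}$ times a polynomial in $1/\varepsilon$. This gives $n^{-1/3}$ at $k=n^{1/3}$. They conjecture that one batch has variance $O(1/m)$ (Conjecture 1), that $n^{-1/3}$ extends to all subGaussian pairs (Conjecture 2), and that the error is $O(1/n)$ for Gaussians (Conjecture 3). The last statement does not restrict $k$, and they report roughly this rate for every $k$ they tried.

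Averaging leaves the bias of a batch unchanged, so that bias limits how far these results can be improved. In smooth parametric problems it is $O(1/m)$, and about $\sqrt n$ batches are harmless [16]. For transport, the mean batch coupling has been studied in [5, 2]. The closest sharp result we know is due to Jeon [8], who finds the exact Wasserstein error of the mean *unregularized* batch coupling for a finitely supported target. Like that work, we combine stability under the replacement of one point with the exact marginal constraints. The effect we find is different: it comes from the tails, and its exponent varies continuously with $\varepsilon$.

### 1.1 Main Contributions

1. Theorem 1 gives matching upper and lower bounds for every fixed nondegenerate Gaussian pair. The squared bias has a phase transition at $\rho^2=1/3$, beyond which its exponent falls from $2$ towards $1$.

2. Corollary 1 settles Conjecture 3 of [15] for every choice of $k$. For $k=n^{1/3}$ it is false whenever $\varepsilon<\frac{7}{\sqrt{120}}\|\Sigma_0^{1/2}\Sigma_1^{1/2}\|_{\rm op}$, where $\Sigma_0,\Sigma_1$ are the covariances. This range contains the parameters of the experiment that motivated it.

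3. Proposition 1 proves Conjecture 1 of [15] for Gaussians. Proposition 2 gives an explicit leading term for the bias when $\rho^2\ge1/3$.

4. Theorems 2 and 3 allow any statistic to be computed on each batch. With $m=n^{2/3}$, they rule out an exponent above $1/3$ for subGaussian measures, or above $2/3$ for smooth strongly log-concave measures, that is valid for all $\varepsilon$.

## 2 Problem Set-Up, Notations, and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, and $\mu(f)=\int f\,d\mu$. The constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, $\varepsilon$ and the covariances, but not on $k$ or $m$. A measure $\mu$ is *$\sigma^2$-norm-subGaussian* if $\mu(e^{|x|^2/2d\sigma^2})\le2$.

### 2.1 EOT Maps and Their Estimators

For $\mu,\nu$ with finite second moments, $\pi_\varepsilon$ is the coupling that minimizes $\pi(\frac12|x-y|^2)+\varepsilon\mathsf{KL}(\pi\|\mu\otimes\nu)$. It is the only coupling whose density relative to $\mu\otimes\nu$ has the form $\exp((f(x)+g(y)-\frac12|x-y|^2)/\varepsilon)$ with $f\in L^1(\mu)$ and $g\in L^1(\nu)$ [11, Theorem 4.2]. The EOT map is $T_\varepsilon(x)=\mathbb E_{\pi_\varepsilon}[Y\mid X=x]$.

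A *batch* consists of independent points $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$. Let $P$ be $m$ times the optimal coupling matrix of its two empirical measures, so that $P$ is doubly stochastic. The in-sample estimate is
$$T_m^{(1)}(x)=\sum_jP_{1j}Y_j,\qquad\text{computed with }X_1=x.$$
The estimator $\hat T_n$ of [14, 15] is the mean of $k$ independent copies of $T^{(1)}_m$, with $n=km$. The risk of an estimator $\tilde T$ is $\mathcal R(\tilde T)=\mathbb E\|\tilde T-T_\varepsilon\|^2_{L^2(\mu)}$. By exchangeability, the measure defined by $\tilde\pi(f)=\mathbb E\sum_jP_{1j}f(X_1,Y_j)$ couples $\mu$ and $\nu$.

### 2.2 A Normal Form for Gaussian Measures

Let $\mu,\nu$ be Gaussian with positive definite covariances $\Sigma_0,\Sigma_1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $\Sigma_0^{1/2}\Sigma_1^{1/2}/\varepsilon$, and define $\rho_l\in(0,1)$ by $\rho_l/(1-\rho_l^2)=\lambda_l$. Put $\rho=\rho_1$, let $r$ be the multiplicity of $\lambda_1$, and set
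$$\beta=\min\Big\{2,\ \frac{\sqrt{1+8/\rho^2}-1}{2}\Big\},\qquad
\Delta_m=\begin{cases}m^{-2},&\rho^2<1/3,\\ m^{-2}(\log m)^{(r+2)/2},&\rho^2=1/3,\\ m^{-\beta}(\log m)^{(r-1)/2},&\rho^2>1/3.\end{cases}$$
Thus $1<\beta\le2$ and $\rho^2\beta(\beta+1)\le2$. The last inequality is an equality when $\rho^2\ge1/3$.

By the singular value decomposition, separate affine changes of $x$ and $y$ turn both marginals into $\gamma$. They turn $|x-y|^2/2\varepsilon$ into $-\langle x,\Lambda y\rangle$, with $\Lambda=\operatorname{diag}(\lambda_l)$, plus functions of one variable. Such functions affect neither the population coupling nor the empirical one, and the estimation error is only multiplied by a fixed invertible matrix.

In Sections 3 and 4 and Appendix A we work in these coordinates. With $R=\operatorname{diag}(\rho_l)$ we then have $T_\varepsilon(x)=Rx$, and $\pi_\varepsilon$ has the symmetric relative density (compare [7])
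$$p(x,y)=\prod_l(1-\rho_l^2)^{-1/2}\exp\Big(\frac{y_l^2}2-\frac{(y_l-\rho_lx_l)^2}{2(1-\rho_l^2)}\Big)\le Ce^{|y|^2/2}.\tag{1}$$
Set $w(x,y)=p(x,y)/m$ and $w_{ij}=w(X_i,Y_j)$. Then $P_{ij}=a_iw_{ij}b_j$ for positive *scalings* $a,b$, which are unique up to $(ta,b/t)$.

Define
$$Kf(x)=\int p(x,y)f(y)\,d\gamma(y),\qquad \mathcal Lf(x)=\int(y-Rx)p(x,y)f(y)\,d\gamma(y).$$
The Hermite polynomials diagonalize $K$, with eigenvalues $\prod_l\rho_l^{n_l}$. The power $K^t$ has kernel (1) with $\rho_l^t$ in place of $\rho_l$. We will use
$$\|K^tf\|_2\le\|f\|_{1+\rho^{2t}},\qquad\|\mathcal Lf\|_2\lesssim\|K^{1/2}f\|_2.\tag{2}$$
The first bound is Nelson's hypercontractive inequality [10]. The second follows from $\mathcal L=\Lambda^{-1}\nabla K$ and $\sup_j j\rho^j<\infty$. Finally, Gaussian integration gives, for $0\le s\le1$,
$$M_s(x):=\int p(x,y)^{1+s}d\gamma(y)=C_s\exp\Big(\sum_l\frac{s(1+s)\rho_l^2}{2(1+s\rho_l^2)}x_l^2\Big).\tag{3}$$
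The value $s=\beta/2$ is the largest $s\le1$ for which $M_s\lesssim e^{|x|^2/4}$.

## 3 Analysis Overview

Let $B_m=\mathbb ET_m^{(1)}-T_\varepsilon$ and $V_m=\mathbb E\|T_m^{(1)}-\mathbb ET_m^{(1)}\|_2^2$. Independence of the batches gives
$$\mathcal R(\hat T_n)=V_m/k+\|B_m\|_2^2.\tag{4}$$
We bound both terms from above and below. The proofs are in Appendix A. The variance always has the parametric order.

**Proposition 1.** $d/m\le V_m\le\mathcal R(T_m^{(1)})\lesssim1/m$.

The following heuristic suggests the form of the bias. Suppose that all scalings other than $a_1,b_1$ were $1$, and that the weights other than $w=w_{11}$ summed to $1$ in row $1$ and in column $1$. The marginal constraints would read $a_1(1+wb_1)=b_1(1+wa_1)=1$. Their solution has $a_1b_1=1-\psi(w)$, where
$$\psi(w)=1-\frac4{(1+\sqrt{1+4w})^2}\asymp\min(1,w).$$
A pair $(x,y)$ would then lose a fraction $\psi(w(x,y))$ of its mass, which leads to
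$$B_m^\circ(x)=-\int(y-Rx)\,\psi\Big(\frac{p(x,y)}m\Big)\,p(x,y)\,d\gamma(y).$$
Our main technical result controls everything that this heuristic leaves out.

**Proposition 2.** There is $c>0$ such that $\|B_m-B_m^\circ\|_2\lesssim m^{-1}+m^{-\beta/2-c}$.

Here $\beta/2>1/2$, so the error is much smaller than the random fluctuations of a batch. The size of $B_m^\circ$ is set by the tail of $p$ at level $m$, much as in importance sampling [3].

**Proposition 3.** For large $m$, $\|B_m^\circ\|_2^2\lesssim\Delta_m$. If $\rho^2\ge1/3$, then $\|B^\circ_m\|_2^2\asymp\Delta_m$.

When $\rho^2<1/3$ the error in Proposition 2 may be as large as the main term. Gaussian integration by parts supplies the missing lower bound.

**Lemma 1.** For every $m\ge1$, $\displaystyle\|B_m\|_2\ge\frac{\lambda_1}{(1+2\lambda_1)m}$.

## 4 Gaussian Measures

**Theorem 1.** Let $\mu,\nu$ be nondegenerate Gaussian measures and let $\varepsilon>0$. For all $k\ge1$ and $m\ge2$,
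$$\mathbb E\big\|\hat T_n-T_\varepsilon\big\|^2_{L^2(\mu)}\asymp\frac1n+\Delta_m .$$

*Proof.* By Proposition 1, $V_m/k\asymp1/n$. Propositions 2 and 3 give $\|B_m\|_2^2\lesssim\Delta_m$ for large $m$. If $\rho^2\ge1/3$, the error in Proposition 2 is $o(\Delta_m^{1/2})$, so they also give the lower bound. If $\rho^2<1/3$, the lower bound is Lemma 1. Bounded values of $m$ are covered by Proposition 1 and Lemma 1. Now apply (4). ∎

Comparing the two terms gives the following.

**Corollary 1.**

1. A sequence $k=k(n)$ gives $\mathcal R(\hat T_n)=O(1/n)$ for all nondegenerate Gaussian pairs if and only if $k=n^{o(1)}$.
2. Let $k=n^{1/3}$ and $\varepsilon_*=\frac7{\sqrt{120}}\|\Sigma_0^{1/2}\Sigma_1^{1/2}\|_{\rm op}$. If $\varepsilon>\varepsilon_*$, then $\mathcal R(\hat T_n)\asymp1/n$. If $\varepsilon\le\varepsilon_*$, then
$$\mathcal R(\hat T_n)\asymp n^{-2\beta/3}(\log n)^{(r-1)/2}.$$
The exponent $2\beta/3$ decreases from $1$ to $2/3$ as $\varepsilon$ decreases from $\varepsilon_*$ to $0$.

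*Proof.* We always have $\beta>1$, and $\beta\to1$ as $\lambda_1\to\infty$. This gives the first claim. For the second, $\beta=3/2$ is equivalent to $\rho^2=8/15$, that is, to $\lambda_1=\sqrt{120}/7$. ∎

The first experiment in [15] has $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(2,0.5,1,0.1,5)$ and $\varepsilon=1<\varepsilon_*\approx1.43$. For these parameters and $k=n^{1/3}$, the true exponent is about $0.89$. The proof of Proposition 3 locates the bias on a shell of $\mu$-mass $o(1/m)$, which a Monte Carlo evaluation of the norm can easily miss.

The lower bound $\Delta_m$ uses only the mean of $T_m^{(1)}$. It therefore also holds for an average over any number of overlapping batches, if their index sets are chosen independently of the data.

## 5 Arbitrary Batch Averages

One might try to correct each batch before averaging, for example by a jackknife or by changing the regularization. The next definition covers all such corrections.

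**Definition.** A *batch average* is an estimator $\tilde T=\frac1k\sum_{\ell=1}^kF_\ell$, where $F_\ell(x)$ is a measurable function of $x$ and of batch $\ell$. The functions $F_\ell$ may depend on $k$, $m$ and $\varepsilon$.

Unlike Theorem 1, the bounds in this section are worst-case: the measures may depend on $k$, $m$ and the estimator. They rest on the classical link between bias and polynomial approximation [9], through a Bhattacharyya-type inequality [1]. The proofs are in Appendix B.

**Lemma 2.** For $|t|\le1$ let $\mu_t=(1+tq_1)\mu_0$ and $\nu_t=(1+tq_2)\nu_0$ be probability measures, and put $\chi=\mu_0(q_1^2)+\nu_0(q_2^2)$. Let $S$ be a sum of $k$ real statistics, one for each batch, with finite variance $V$ at $t=0$. Then $\mathbb E_tS=\sum_jc_jt^j$, where $c_j^2\le kV(m\chi)^j/j!$ for $j\ge1$.

### 5.1 Compactly-Supported and SubGaussian Measures

**Theorem 2.** There is a universal $c>0$ such that the following holds for every batch average $\tilde T$ with $k\le m$.

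1. If $\varepsilon\le c/\log(2m)$, there are $\mu,\nu$ supported in the unit ball with $\mathcal R(\tilde T)\ge c\,(m\log2k)^{-1/2}$.
2. Fix $\varepsilon$ and $\sigma$ with $a:=\varepsilon/(d\sigma^2)<1$. For large $m$ there are $\sigma^2$-norm-subGaussian $\mu,\nu$ with $\mathcal R(\tilde T)\ge c\,\varepsilon\,m^{-1/(2-a)}$.

By part 1, no batch average improves the power $m^{-1/2}$ in [15, Theorem 4] while keeping polynomial dependence on $1/\varepsilon$. By part 2 with $m=n^{2/3}$, no exponent larger than the $1/3$ in their Conjecture 2 holds uniformly over the subGaussian class for every $\varepsilon$. The example places a small mass at the boundary between two target atoms, in the spirit of the lower bound in [12].

### 5.2 Strongly Log-Concave Measures

**Theorem 3.** Fix $\varepsilon>0$ and define $\rho\in(0,1)$ by $\rho/(1-\rho^2)=1/\varepsilon$. For large $m$, every $k$ and every batch average $\tilde T$, there are centered $\mu,\nu$ such that
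$$\mathcal R(\tilde T)\ge m^{-1/\rho^2}e^{-C\sqrt{\log2k}}.$$
Each of the two measures has a smooth density $e^{-W}$ with $\frac12I\preceq\nabla^2W\preceq2I$.

For $k=n^{1/3}$ this bound is $n^{-2/(3\rho^2)-o(1)}$. It excludes the parametric rate on this class whenever $\varepsilon<1/\sqrt6$.

## 6 Open Problems and Conclusion

**Other marginals.** For Gaussians, $\beta/2=\sup\{s\le1:M_s\in L^2(\mu)\}$. This expression makes sense for any pair of measures. We do not know whether it gives the bias exponent for all well-conditioned log-concave pairs.

**The best correction.** The exponent $1/\rho^2$ in Theorem 3 exceeds $\beta$. The optimal exponent among batch averages near a Gaussian pair remains open.

**Conclusion.** The rates in [15] are limited by the batch size. For Gaussians, a single batch attains $1/n$, while polynomially many batches lose this rate once $\varepsilon$ is small. We have not tracked how the constants in Theorem 1 depend on $\varepsilon$ and $d$.

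## A Proofs From Section 3

Unless stated otherwise, $m$ is large. We write $L=\log m$. The symbol $\theta$ stands for $m^{-c}$, where $c>0$ may decrease from line to line, so it absorbs constants and powers of $L$.

### A.1 Parameters and a Good Event

Put
$$\kappa=\frac{\rho^2}{1+\rho^2}+\frac{\rho^4}{1+\rho^4}\le\frac{\rho+\rho^2}2.$$
We claim that $\beta\max(\rho^2,\kappa)<1$. If $\rho^2\le1/3$, then $\beta=2$ and $\kappa\le7/20$, so the claim holds. Otherwise let $u=\rho^2\beta^2=2\beta/(\beta+1)>1$. Then $\rho^2\beta=2-u<1$ and $2\kappa\beta\le\sqrt u+2-u<2$.

Fix $\tau>\beta$ with $\tau\max(\rho^2,\kappa)<1$. Then fix $\eta\in(0,1/4)$ so small that
$$\rho^2\tau<1-3\eta,\qquad1+\eta<\tau,\qquad2(1+\eta)\rho^2<1+\rho^2<2(1-3\eta).\tag{5}$$

Let $G_t=\{|z|^2\le2tL\}$, so that $\gamma(G_t^c)=m^{-t+o(1)}$, and write $G=G_\tau$. Tile $\mathbb R^d$ by cubes of side $m^{-\eta/2d}$. Let $\mathcal C$ and $\mathcal C'$ be the unions of the cubes contained in $G_{1-\eta}$ and in $G_{1-3\eta}$, respectively. From (2), (3), (5) and the Gaussian tail bound,
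$$K1_{(\mathcal C')^c}\le\theta\ \text{ on }G,\qquad\|K1_{(\mathcal C')^c}\|_2^2\le1/m,\qquad M_1\le\theta m\ \text{ on }G_{1+\eta}.\tag{6}$$

Call the points with index at least $2$ the *bulk*. Let $I$ and $I'$ be the sets of $i\ge2$ with $X_i\in\mathcal C$ and $X_i\in\mathcal C'$, respectively. Define $J$ and $J'$ in the same way for the $Y_j$. Let $\mathcal E$ be the event that

* each cube $Q$ of $\mathcal C$ contains $(1\pm m^{-\eta/8})m\gamma(Q)$ bulk points of each sample, and
* $m-|I|\le m^{2\eta}$ and $m-|J|\le m^{2\eta}$.

This event depends only on the bulk. Since $m\gamma(Q)\gtrsim m^{\eta/2}$ and $m\gamma(\mathcal C^c)=m^{\eta+o(1)}$, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le e^{-m^c}$.

On $\mathcal E$, every $F>0$ with $|\nabla\log F|\lesssim\sqrt L$ on $G$ satisfies
$$\frac1m\sum_{j\in J}F(Y_j)=(1+O(\theta))\int_{\mathcal C}F\,d\gamma,\tag{7}$$
and likewise with $J'$ and $\mathcal C'$. This applies to $F=p(z,\cdot)$ for $z\in G$. By (1), $w(z,Y_j)\lesssim m^{-\eta}$ for $j\in J$ and $w(z,Y_j)\lesssim m^{-3\eta}$ for $j\in J'$. Hence for $z\in G$ and any $\alpha_j\ge0$ with $\sum_j\alpha_j\le2m^{2\eta}$,
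$$\sum_{j\in J}w(z,Y_j)\le1+\theta,\qquad\sum_{j\in J'}w(z,Y_j)(1-\alpha_j)\ge1-\theta.\tag{8}$$
Here and below, each statement also holds with the two samples exchanged.

### A.2 Estimates on the Scalings

In this subsection $\mathcal E$ holds and $X_1,Y_1$ are arbitrary. We normalize the scalings by $\sum_Ia_i=\sum_Jb_j$.

**Lemma 3.** The functions $\Phi(z)=\sum_Jw(z,Y_j)b_j$ and $\Psi(z)=\sum_Iw(z,X_i)a_i$ equal $1+O(\theta)$ on $G$.

*Proof.* Let $\alpha_i=\sum_{j\notin J}P_{ij}$. Then $a_i\Phi(X_i)=1-\alpha_i$ and $\sum_i\alpha_i\le m^{2\eta}$. In the same way $b_j\le1/\Psi(Y_j)$. By Cauchy–Schwarz and (8), for $z\in G$,
$$\Psi(z)\sum_Iw(z,X_i)\Phi(X_i)\ge\Big(\sum_Iw(z,X_i)\sqrt{1-\alpha_i}\Big)^2\ge1-\theta.$$
The gradients of $\log\Phi$ and $\log\Psi$ are $O(\sqrt L)$ on $G$, so (7) gives
$$\Phi\le(1+\theta)K(1_{\mathcal C}/\Psi),\qquad1/\Psi\le(1+\theta)K(1_{\mathcal C}\Phi)\qquad\text{on }G.\tag{9}$$

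Iterating, $\Phi\le(1+\theta)^{2t}K^{2t}(1_{\mathcal C}\Phi)$ on $G$. For $t=\lceil L\rceil$ the kernel of $K^{2t}$ is $1+O(\theta)$ on $G\times G$. Write $\bar\Phi=\int_{\mathcal C}\Phi\,d\gamma$, and define $\bar\Psi$ likewise. Using (9) again, and symmetry, we get on $G$
$$\max(\Phi,1/\Psi)\le(1+\theta)\bar\Phi,\qquad\max(\Psi,1/\Phi)\le(1+\theta)\bar\Psi.\tag{10}$$

The functions $\Psi/\bar\Psi$ and $1/(\Psi\bar\Phi)$ are thus at most $1+\theta$ on $\mathcal C$. Each has integral at least $1-\theta$ over $\mathcal C$; for the second, integrate the first inequality in (9). So at some point their sum is at least $2-\theta$, and there both equal $1+O(\theta)$. Multiplying them gives $\bar\Phi\bar\Psi=1+O(\theta)$.

By (6), $\bar\Phi=(1+O(\theta))\frac1m\sum_Jb_j$, so the normalization gives $\bar\Phi/\bar\Psi=1+O(\theta)$. Both averages are therefore $1+O(\theta)$, and (10) finishes the proof. ∎

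It follows that
$$a_i=(1-\alpha_i)(1+O(\theta))\le1+\theta\qquad\text{whenever }X_i\in G.\tag{11}$$
If $b,b'$ arise from two choices of $(X_1,Y_1)$, then (8) and the column version of (11) give
$$\sum_{J'}w(z,Y_j)\min(b_j,b_j')\ge1-\theta,\qquad z\in G.\tag{12}$$

Let $I_1\supset I$ and $J_1\supset J$ be sets of indices of points in $G$, and let $W=(w_{ij})_{I_1\times J_1}$. Let $\hat W$ agree with $W$ on $(I\times J)\cup(I_1\times J')\cup(I'\times J_1)$ and vanish elsewhere.

**Lemma 4.** The row and column sums of $\hat W$ are at most $2$, and for all vectors $f,g$,
$$f^\top\hat Wg\ge\frac1m\Big(\sum_If_i\Big)\Big(\sum_Jg_j\Big)-(\rho+\theta)|f||g|.$$

*Proof.* The block $(I_1\setminus I)\times J'$ has row sums at most $1+\theta$ and column sums $O(m^{2\eta-3\eta})$. By Schur's test its operator norm is at most $\theta$. The block $I'\times(J_1\setminus J)$ is handled in the same way. Together with (8) this proves the first claim, and it remains to treat $I\times J$.

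Split each cube of $\mathcal C$ into pieces $Q_i$ of equal $\gamma$-measure, one for each bulk point $X_i$ in that cube. Then $m\gamma(Q_i)=1+O(\theta)$. The function
$$\tilde f=\sum_{i\in I}\frac{f_i1_{Q_i}}{\sqrt m\,\gamma(Q_i)}$$
has mean $m^{-1/2}\sum_If_i$ and norm at most $(1+\theta)|f|$. Define $\tilde g$ likewise. Since $p$ varies by a factor $1+O(\theta)$ on a product of two cubes,
$$\langle\tilde f,K\tilde g\rangle=\sum_{I\times J}f_ig_jw_{ij}(1+O(\theta))=\sum_{I\times J}f_ig_jw_{ij}+O(\theta)|f||g|.$$
The spectrum of $K$ gives $\langle\tilde f,K\tilde g\rangle\ge\gamma(\tilde f)\gamma(\tilde g)-\rho\|\tilde f\|_2\|\tilde g\|_2$, which completes the proof. ∎

An entry of $P$ can be close to $1$, so $P$ itself need not have a uniform spectral gap. The scalings are nevertheless stable.

**Lemma 5.** Let $(a,b)$ and $(a',b')$ arise from two choices of $(X_1,Y_1)$. Suppose that the points indexed by $I_1,J_1$ are common to both. Put $u_i=\sum_{j\notin J_1}w_{ij}b_j$ for $i\in I_1$ and $v_j=\sum_{i\notin I_1}w_{ij}a_i$ for $j\in J_1$, and define $u',v'$ likewise. Then
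$$|(a-a')_{I_1}|+|(b-b')_{J_1}|\lesssim|u-u'|+|v-v'|.$$

*Proof.* On $I_1$ and $J_1$ let $f=a-a'$, $g=b-b'$, $\bar a=\sqrt{aa'}$ and $\bar b=\sqrt{bb'}$. Subtracting the two versions of $1/a_i=(Wb)_i+u_i$ gives $f_i/\bar a_i^2+(Wg)_i=u_i'-u_i$. With the column equations, this yields
$$\langle f,u'-u\rangle+\langle g,v'-v\rangle=\sum_i\frac{f_i^2}{\bar a_i^2}+\sum_j\frac{g_j^2}{\bar b_j^2}+2f^\top Wg.$$
The matrix $\bar a_iw_{ij}\bar b_j=(P_{ij}P'_{ij})^{1/2}$ has row and column sums at most $1$. So the right side is at least
$$\sum_{i,j}\bar a_iw_{ij}\bar b_j\Big(\frac{f_i}{\bar a_i}+\frac{g_j}{\bar b_j}\Big)^2.$$
Replacing $W$ by $\hat W$ decreases this sum, to
$$\sum_if_i^2\frac{(\hat W\bar b)_i}{\bar a_i}+\sum_jg_j^2\frac{(\hat W^\top\bar a)_j}{\bar b_j}+2f^\top\hat Wg\ge(1-\rho-\theta)(|f|^2+|g|^2).$$
The last step uses (11), (12), Lemma 4 and $\sum_If_i=\sum_Jg_j$. Cauchy–Schwarz concludes. ∎

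**Lemma 6.** There is a function $\Xi\ge1$ of the bulk with $\mathbb E\Xi^4\lesssim1$ such that on $\mathcal E$, for all $X_1,Y_1$,
$$\sum_{i:X_i\in G}(a_i-1)^2+\sum_{j:Y_j\in G}(b_j-1)^2\le\Xi^2.$$

*Proof.* Let $I_1,J_1$ index the bulk points in $G_{1+\eta}$. The number $N=2m-|I_1|-|J_1|$ of remaining points has bounded moments. Put $f=a-1$ on $I_1$ and $g=b-1$ on $J_1$. Then
$$f_i(\hat Wb)_i+(\hat Wg)_i=a_i(\hat Wb)_i-(\hat W\mathbf 1)_i=:u_i,$$
and there is a symmetric column equation with right side $v_j$. Multiply by $f_i$ and $g_j$, sum, and apply (12) and Lemma 4. The rank-one term in that lemma is at least $-(|I|-|J|)^2/4m\ge-1$. We obtain
$$|f|^2+|g|^2\lesssim1+|u|^2+|v|^2.$$

For $A\in\{\mathcal C',G_{1+\eta}\}$ let $\xi_A(z)=\sum_{j\ge2}w(z,Y_j)1_A(Y_j)-1$, and put $\xi=|\xi_{\mathcal C'}|+|\xi_{G_{1+\eta}}|$. We have
$$1+\xi_{\mathcal C'}(X_i)\le(\hat W\mathbf 1)_i\le(W\mathbf 1)_i=1+\xi_{G_{1+\eta}}(X_i)$$
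and, by (11),
$$0\le1-a_i(\hat Wb)_i\le2((W-\hat W)\mathbf 1)_i+\sum_{j\notin J_1}P_{ij}.$$
Since also $|u_i|\le2$, it follows that $|u|^2\lesssim N+S$, where $S=\sum_{i\ge2}\min(1,\xi(X_i)^2)$. Let $S'$ be the column analogue of $S$. The points of $G$ not indexed by $I_1,J_1$ contribute at most $N$ to the sum in the lemma. We may therefore take $\Xi^2=C(N+S+S')$.

It remains to bound $\mathbb ES^2$. Given the $Y_j$, the terms of $S$ are independent and lie in $[0,1]$. So it suffices to show $\mathbb E\|\sqrt m\,\xi_A\|_2^4\lesssim1$. The mean of $\sqrt m\,\xi_A$ has bounded norm by (6). Its centered part is the sum of the centered versions of the independent functions $\zeta_j=m^{-1/2}p(\cdot,Y_j)1_A(Y_j)$. These satisfy $\|\zeta_j\|_2\le1$ by (6), and $\sum_j\mathbb E\|\zeta_j\|_2^2\le\gamma(M_1)<\infty$. Expanding the fourth power bounds its expectation by $C(\sum_j\mathbb E\|\zeta_j\|_2^2)^2+C\sum_j\mathbb E\|\zeta_j\|_2^4\lesssim1$. ∎

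### A.3 Proof of Proposition 1

Translating all the $Y_j$ leaves $P$ unchanged. Hence $T_m^{(1)}(x)-\bar Y$ depends on the $Y_j$ only through the differences $Y_j-\bar Y$, and it is independent of the sample mean $\bar Y$. This gives $V_m\ge d/m$ for every $m$.

For the upper bound let $Z_j=Y_j-RX_1$ and $D=\sum_jP_{1j}Z_j$, so that $\mathcal R(T_m^{(1)})=\mathbb E|D|^2$. By Jensen's inequality, for every $m$ and $q\ge1$,
$$\mathbb E|D|^q\le\tilde\pi(|y-Rx|^q)\le C_q.\tag{13}$$
Since $\tau>1$, Hölder's inequality lets us restrict to $\mathcal E\cap\{X_1\in G\}$. On this event, with $J_1$ as in the proof of Lemma 6,
$$|D|^2\lesssim\Big|\sum_{J_1}w_{1j}Z_j\Big|^2+\Xi^2\sum_{J_1}w_{1j}^2|Z_j|^2+\sum_{j\notin J_1}P_{1j}|Z_j|^2.$$
The function $q(y)=\int p(x,y)^2|y-Rx|^2d\gamma(x)\lesssim(1+|y|^2)M_1(y)$ is integrable. By (6) it is at most $m$ on $G_{1+\eta}$. We bound the three terms in turn.

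* Given $X_1$, the first sum has mean $-\frac{m-1}m\mathcal L1_{G_{1+\eta}^c}(X_1)$, whose squared $L^2$-norm is $O(1/m)$ by (2). Its conditional variance averages to at most $\gamma(q)/m$.
* Integrating the second term over $X_1$ gives $\frac1m\Xi^2\cdot\frac1m\sum_{J_1}q(Y_j)$. The last factor has second moment at most $\gamma(q)^2+\gamma(q)$, so Lemma 6 bounds the expectation by $C/m$.
* The third term has expectation at most $\tilde\pi\big(|y-Rx|^2(\frac1m+1_{y\notin G_{1+\eta}})\big)$. This is $O(1/m)$ by (13) and Hölder's inequality. ∎

### A.4 Proof of Proposition 2

Call a function of $x$ *negligible* if its $L^2(\gamma)$-norm is $O(m^{-1}+m^{-\beta/2-c})$ for some $c>0$.

**Step 1: three negligible terms.** Put $\bar w=\min(1,w)$ and $\omega=M_1^{1/2}\ge1$. Let $\delta(x)=\int p(x,y)\bar w(x,y)\,d\gamma(y)$, so that $\delta\le m^{-s}M_s$ for $0\le s\le1$. We claim that
$$\theta\,\delta1_G,\qquad K^{1/2}\delta,\qquad m^{-1}(1+|x|)\,\omega\,(K\omega)\,1_G\qquad\text{are negligible.}\tag{14}$$

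For the first, take $s=\beta/2$ and use $\|M_{\beta/2}1_G\|_2^2\lesssim L^{d/2}$.

For the second, (2) gives the bound $m^{-s}\|M_s\|_{1+\rho}$. Since $1+\rho<2$, this norm is finite for $s=\min(1,\beta/2+c)$ with $c$ small.

For the third, Gaussian integration gives $\omega K\omega\lesssim e^{\kappa|x|^2/2}$. If $\rho^2\le1/3$, then $\kappa<1/2$ and the norm is $O(1/m)$. Otherwise $\beta<2$. Since $\kappa\tau<1$, the squared norm is then at most
$$L^Cm^{-2}\max(1,m^{(2\kappa-1)\tau})\le L^C(m^{-2}+m^{-\tau}).$$

**Step 2: restriction to $G$.** Let $\mathcal G$ be the event that all points other than $X_1$ lie in $G$, so that $\mathbb P(\mathcal G^c)\le m^{1-\tau+o(1)}$. Write $\mathbb E_G$ for expectation given $\mathcal G$, and set $B_G(x)=\mathbb E_G[D\mid X_1=x]$. By Cauchy–Schwarz,
$$|B_m(x)-B_G(x)|^2\lesssim\mathbb P(\mathcal G^c)\,\mathbb E[|D|^2\mid X_1=x].$$
Proposition 1 now gives $\|B_m-B_G\|_2^2\le m^{-\tau+o(1)}$. The functions $B_m1_{G^c}$ and $B_m^\circ1_{G^c}$ obey the same bound, by (13) and because $B_m^\circ$ is bounded. Since $\tau>\beta$, it suffices to show that $(B_G-B_m^\circ)1_G$ is negligible.

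For $x,y\in G$ let $h(x,y)=\mathbb E_G[a_1b_1\mid X_1=x,Y_1=y]$. The columns remain exchangeable given $\mathcal G$, so
$$\int_Gp\,h\,d\gamma(y)=\gamma(G),\qquad\int_G(y-Rx)\,p\,h\,d\gamma(y)=\gamma(G)B_G(x).\tag{15}$$

**Step 3: decoupling $x$ from $y$.** We show that there is a function $U$, with $|U|\le1$ and $U=0$ off $G$, such that on $G\times G$
$$h(x,y)=1+U(x)+U(y)-\psi(w)+O\Big(\theta\bar w+\frac{\omega(x)\omega(y)}m\Big),\qquad w=w(x,y).\tag{16}$$

The event $\mathcal E^c$ contributes $O(1/m)$ to $h$, because $a_1b_1\le1/w\le m^C$. So fix a bulk that lies in $G$ and satisfies $\mathcal E$. Define
$$\Omega^2=\sum_{j\ge2}w(x,Y_j)^2,\qquad\Omega'^2=\sum_{i\ge2}w(X_i,y)^2,\qquad \mathfrak e=\bar w\min(1,\Omega+\Omega')+\Omega\Omega'.$$
By (8), $\Omega,\Omega'\ge1/(2\sqrt m)$.

Let $(a,b)$ be the scalings for $(X_1,Y_1)=(x,y)$, and let $(a',b')$ be those for $(x,0)$. Set $A=a_1'$, which does not depend on $y$. By (1), $w(\cdot,0)\lesssim1/m$. Apply Lemma 5 twice with $J_1=\{2,\dots,m\}$: first with $I_1=\{1,\dots,m\}$, then with $I_1=\{2,\dots,m\}$. Together with (11), this gives
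$$|a_1-A|\lesssim\bar w+\Omega',\qquad|(b-b')_{J_1}|\lesssim|a_1-A|\,\Omega+\Omega'.\tag{17}$$

Let $S=\sum_{j\ge2}w_{1j}b_j$ and $S'=\sum_{j\ge2}w_{1j}b_j'$. Both are at least $1/2$ by Lemma 3. Moreover $a_1=(1-P_{11})/S$ and $A=(1-O(1/m))/S'$. If $\Omega\le1$, then (17) gives
$$|a_1-(1-P_{11})A|\lesssim|S-S'|+\tfrac1m\lesssim\Omega^2\bar w+\Omega\Omega'\le\mathfrak e.$$
If $\Omega>1$, the left side is again $O(\mathfrak e)$, by the first bound in (17) and $P_{11}\lesssim\bar w$.

Symmetrically, $b_1=(1-P_{11})A'+O(\mathfrak e)$, where $A'$ is the scaling of column $1$ for $(X_1,Y_1)=(0,y)$. Put $H=a_1b_1$. Since $P_{11}=wH$, we have shown
$$H=(1-wH)^2AA'+O(\mathfrak e).\tag{18}$$

The number $H_0=1-\psi(w)$ solves $H_0=(1-wH_0)^2$, and both $wH$ and $wH_0$ lie in $[0,1]$. In the identity
$$H-(1-wH)^2=(H-H_0)+\big[(1-wH_0)^2-(1-wH)^2\big]$$
the two terms on the right therefore have the same sign. By (18), each is $O(|AA'-1|+\mathfrak e)$. The bracket is also at most $2w|H-H_0|$ in absolute value. Hence $(1-wH)^2=H_0+O(\bar w|AA'-1|+\mathfrak e)$. Substituting this in (18) and using $\psi(w)\lesssim\bar w$ gives
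$$H=1+(A-1)+(A'-1)-\psi(w)+O\big(|A-1||A'-1|+\bar w|AA'-1|+\mathfrak e\big).\tag{19}$$

We now average (19), using $\mathbb E_G\le2\,\mathbb E$ on nonnegative variables. The variable $\varrho=\sum_{j\ge2,\,j\notin J}w(x,Y_j)$ has mean at most $\theta$ by (6). By (8) and (11), both $\Omega$ and $|A-1|$ are $O(\theta+\varrho)$. The same holds with the samples exchanged. So the error terms carrying the factor $\bar w$ average to $O(\theta\bar w)$.

For the other terms let $\Gamma=\Omega+|\sum_{j\ge2}w(x,Y_j)-1|$, and define $\Gamma'$ symmetrically. Then $\mathbb E\Gamma^2\lesssim\omega(x)^2/m$. Lemma 6 gives $|A-1|\lesssim|S'-1|+1/m\lesssim\Gamma\Xi$. The variables $\Gamma$ and $\Gamma'$ depend on different samples, so they are independent. The mean of $|A-1||A'-1|+\Omega\Omega'$ on $\mathcal E$ is therefore at most a constant times
$$\mathbb E[\Gamma\Gamma'\Xi^2]\le\big(\mathbb E\Gamma^2\,\mathbb E\Gamma'^2\,\mathbb E\Xi^4\big)^{1/2}\lesssim\omega(x)\omega(y)/m.$$
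Set $U(x)=\mathbb E_G[(A-1)1_{\mathcal E}]$ for $x\in G$. Exchanging the samples shows that $\mathbb E_G[(A'-1)1_{\mathcal E}]=U(y)$. This proves (16).

**Step 4: the marginal constraint controls $U$.** Insert (16) in the first identity of (15), and use $|U|\le1$ off $G$. On all of $\mathbb R^d$ we get
$$|U+KU|\lesssim\delta+m^{-1}\omega(K\omega)1_G+K1_{G^c}+1_{G^c}+\gamma(G^c).$$
All terms on the right except $\delta$ are negligible. Since $K$ is positive semidefinite,
$$\|K^{1/2}U\|_2\le\|K^{1/2}(U+KU)\|_2.$$
The operator $K^{1/2}$ is a contraction that preserves positivity, so (14) shows that $K^{1/2}U$ is negligible. By (2), so is $\mathcal LU$.

Finally insert (16) in the second identity of (15). We use three facts: $\mathcal L1=0$; $|y-Rx|\lesssim\sqrt L$ on $G\times G$; and $\int|y-Rx|\,p\,\omega\,d\gamma(y)\lesssim(1+|x|)K\omega(x)$. For $x\in G$ they give
$$\gamma(G)B_G=B_m^\circ+\mathcal LU+O\Big(\theta\delta+\frac{(1+|x|)\,\omega K\omega}m+\int_{G^c}|y-Rx|\,p\,d\gamma(y)\Big).$$
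The last integral is $O((K1_{G^c})^{1/2})$, so its norm is $O(\gamma(G^c)^{1/2})$ and it is negligible. The other errors are negligible by (14), and $\gamma(G)=1-O(1/m)$. ∎

### A.5 Proof of Proposition 3

If $\rho^2<1/3$, then $\psi(w)\lesssim w$ gives $\|B_m^\circ\|_2\lesssim m^{-1}\|(1+|x|)M_1\|_2\lesssim m^{-1}$.

Assume $\rho^2\ge1/3$. Let $s=\beta/2$ and
$$\varphi(u)=e^{-su}\psi(e^u)\asymp\min(e^{-su},e^{(1-s)u}).$$
Then $B_m^\circ=-m^{-s}M_sF$, where
$$F(x)=\mathbb E\big[(Y-Rx)\,\varphi(\log w(x,Y))\big],\qquad Y\sim p(x,\cdot)^{1+s}\gamma/M_s(x).$$
Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. By (3), $M_s^2\,d\gamma=Ce^{-Q(x'')}dx$ for a positive definite quadratic form $Q$. Rotation invariance in $x'$ gives
$$\|B_m^\circ\|_2^2=Cm^{-\beta}\int\!\!\int_0^\infty|F(te_1,x'')|^2\,t^{r-1}e^{-Q(x'')}\,dt\,dx''.\tag{20}$$

Put $V_l=(x_l-\rho_lY_l)/\sqrt{1-\rho_l^2}$, so that $\log w=\text{const}-L+\frac12(|x|^2-|V|^2)$. The coordinates of $Y$ are independent Gaussians whose variances do not depend on $x$, and
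$$\mathbb E[Y_l-\rho_lx_l]=\frac{s\rho_l(1-\rho_l^2)}{1+s\rho_l^2}x_l,\qquad\mathbb EV_l=\frac{\sqrt{1-\rho_l^2}}{1+s\rho_l^2}x_l.$$
Take $x'=te_1$, and let $N\sim\gamma$ be the standardization of $V$. Then $V_1=vt+\varsigma N_1$ for constants $v\in(0,1)$ and $\varsigma>0$. Set
$$t_*=\sqrt{2L/(1-v^2)},\qquad u=t-t_*,\qquad\Upsilon=1+|N|+|x''|.$$
We have $|Y-Rx|\lesssim t+\Upsilon$ and
$$\log w=\tfrac{1-v^2}2\,u(t+t_*)-v\varsigma tN_1-\tfrac{\varsigma^2}2N_1^2+Q_0,\tag{21}$$
where $Q_0=O(\Upsilon^2)$ depends only on $x''$ and $N_2,\dots,N_d$.

*Upper bound.* Let $A=r+2$, and suppose that $s<1$ or $u>0$. If $\Upsilon\le c|u|$ with $c$ small, then the first term of (21) dominates and $(t+\Upsilon)\varphi(\log w)\lesssim e^{-c|u|}$. Otherwise $1+|u|\lesssim\Upsilon$. Hence
$$|F|\lesssim(1+|u|)^{-A}\big(1+\mathbb E[(t+\Upsilon)\Upsilon^A\varphi(\log w)]\big).\tag{22}$$

If $s<1$, then $\varphi$ is bounded and integrable. Where $|N_1|\ge vt/2\varsigma$ we have $t\lesssim\Upsilon$. Elsewhere $\partial_{N_1}\log w\le-v\varsigma t/2$, so changing variables from $N_1$ to $\log w$ gains a factor $1/t$. The expectation in (22) is therefore $O((1+|x''|)^{A+1})$, and (20) is $O(m^{-\beta}t_*^{r-1})$.

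If $s=1$, then $\varphi$ is bounded. Use $|F|\lesssim1+t+|x''|$ for $t\le t_*$, and (22) for $t>t_*$. Then (20) is $O(m^{-2}t_*^{r+2})$.

*Lower bound.* Let $|x''|\le1$ and $t\ge t_*/4$. The first coordinate of $Y-Rx$ is $c_1t-c_2N_1$ with $c_1,c_2>0$. Since $\varphi$ is bounded and nonnegative,
$$F_1\ge\tfrac12c_1t\,\mathbb E\varphi(\log w)-o(1).$$

If $s<1$, take $0\le u\le1$ and condition on $|N_2|,\dots,|N_d|\le1$. By (21), as $N_1$ crosses a fixed interval $[-C,C]$, the value of $\log w$ passes from above $1$ to below $-1$ with slope $O(t)$. So $\mathbb P(|\log w|\le1)\gtrsim1/t$ and $F_1\gtrsim1$. Thus (20) is at least $c\,m^{-\beta}t_*^{r-1}$.

If $s=1$, take $t_*/4\le t\le t_*/2$. Then $\mathbb P(\log w\le0)\to1$, and $\varphi\gtrsim1$ on $(-\infty,0]$. So $F_1\gtrsim t_*$, and (20) is at least $c\,m^{-2}t_*^{r+2}$.

Since $t_*\asymp\sqrt{\log m}$, the proposition follows. ∎

### A.6 Proof of Lemma 1

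Here $m\ge1$ is arbitrary. Write $x_i,y_j$ for the first coordinates of $X_i,Y_j$, and let $S_j=\sum_iP_{ij}x_i$. By exchangeability,
$$\bar\rho:=\mathbb E[y_1S_1]=\rho+\int\langle x,e_1\rangle\langle B_m(x),e_1\rangle\,d\gamma(x).$$
Hence $\|B_m\|_2\ge\rho-\bar\rho$. Also $|\bar\rho|\le1$.

By the implicit function theorem, $P$ is smooth in the sample. Let $\xi_{ij}=x_i1_{j=1}$. The array $\partial_{y_1}\log P_{ij}$ differs from $\lambda_1\xi_{ij}$ by an array of the form $u_i+v_j$. Since the marginals of $P$ are fixed, it is also orthogonal in $L^2(P)$ to all arrays of that form. So it equals $\lambda_1\Pi\xi$, where $\Pi$ projects onto their orthogonal complement. It follows that
$$0\le\partial_{y_1}S_1=\lambda_1\|\Pi\xi\|_{L^2(P)}^2\le\lambda_1\sum_iP_{i1}(x_i-S_1)^2.$$
Gaussian integration by parts now gives $\bar\rho\le\lambda_1(1-\mathbb ES_1^2)$.

Let $\bar x$ be the mean of the $x_i$. Since $\frac1m\sum_jS_j=\bar x$, we have $\mathbb E[S_1\bar x]=1/m$. Bessel's inequality for the orthonormal pair $y_1,\sqrt m\,\bar x$ gives $\mathbb ES_1^2\ge\bar\rho^2+1/m$. Thus $\bar\rho\le\lambda_1(1-\bar\rho^2-1/m)$. Subtracting this from $\rho=\lambda_1(1-\rho^2)$ yields
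$$(\rho-\bar\rho)\big(1+\lambda_1(\rho+\bar\rho)\big)\ge\lambda_1/m.$$
Since $0\le\bar\rho=\mathbb E\,\partial_{y_1}S_1\le1$, the lemma follows. ∎

## B Proofs From Section 5

### B.1 Proof of Lemma 2

The likelihood ratio of batch $\ell$ is $\sum_jt^jE_j^{(\ell)}$. Here $E_j^{(\ell)}$ is the $j$th elementary symmetric polynomial in the $2m$ independent centered variables $q_1(X_i),q_2(Y_i)$ of that batch. For $j\ge1$ it has mean zero and variance at most $(m\chi)^j/j!$. Because $S$ is a sum over independent batches, $c_j=\operatorname{Cov}_0(S,\sum_\ell E_j^{(\ell)})$. Apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 2

Let $D=\lceil\log_22k\rceil$. Suppose that $q\le1/2$ and $h,z>0$ satisfy
$$h^2=\frac q{800\,e\,mD},\qquad10Dh\le q,\qquad e^{-z^2/2\varepsilon}\le h/6.\tag{23}$$
On the first coordinate axis define, for $|t|\le1$,
$$\mu=(1-q-h)\delta_0+2h\,\delta_{z/2}+(q-h)\delta_z,\qquad\nu_t=(1-q-10Dht)\delta_0+(q+10Dht)\delta_z.$$

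Let $y(t)$ be the probability that the optimal coupling sends $z/2$ to $z$, so that $T_\varepsilon(z/2)=z\,y(t)$. If $u$ is the log-odds of $y(t)$, then the log-odds of being sent to $z$ from $0$ and from $z$ are $u-z^2/2\varepsilon$ and $u+z^2/2\varepsilon$. The total mass sent to $z$ increases strictly with $u$. By (23), it is at most $q+h$ when $u=\log3$ and at least $q-h$ when $u=-\log3$. With $t_0=1/(10D)$, this gives
$$y(t_0)\ge3/4,\qquad y(-t_0)\le1/4.$$

Let $S$ be the first coordinate of $\tilde T(z/2)/z$. Suppose that $\mathbb E_t(S-y(t))^2\le1/256$ for all $|t|\le1$. In Lemma 2 we have $m\chi\le2m(10Dh)^2/q=D/4e$. Using $j!\ge(j/e)^j$, we get $|c_j|\le2^{-j}\sqrt k/16$ for $j>D$.

Truncating $\mathbb E_tS$ at degree $D$ thus gives a polynomial $\Pi$ with $|\Pi-y|\le1/8$ on $[-1,1]$. So $\Pi(t_0)-\Pi(-t_0)\ge1/4$. On the other hand $|\Pi-\frac12|\le\frac58$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|\Pi'(t)|\le\frac58D/\sqrt{1-t^2}\le D$ for $|t|\le t_0$, so the same difference is at most $1/5$. This contradiction shows that, for some $t$,
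$$\mathcal R(\tilde T)\ge hz^2/128.$$

For part 1, take $q=1/2$ and $z=1$, and define $h$ by (23). The other two conditions in (23) follow from $k\le m$ and $\varepsilon\le c/\log2m$.

For part 2, take $z^2=2\varepsilon\log(6/h)$ and $q=\frac12(h/6)^a$. The first condition in (23) then determines $h\asymp(mD)^{-1/(2-a)}$. The second holds for large $m$ because $a<1$ and $D=O(\log m)$. Each measure puts mass at most $2q=e^{-z^2/2d\sigma^2}$ away from the origin, so it is $\sigma^2$-norm-subGaussian. Finally $z^2\ge c\varepsilon D$, so $hz^2\ge c\varepsilon m^{-1/(2-a)}$. ∎

### B.3 Proof of Theorem 3

We use $p$, $K$ and $\mathcal L$ with $R=\rho I$. Let $D=\lceil\sqrt{\log2k}\,\rceil$, and define $z>0$ by $e^{-z^2/2}=e^{-D}/4m$. Fix a smooth nonzero function $b\ge0$, supported in $[0,1]$, with small $C^2$-norm. Let $q(y)$ be $b(|y_1|-z)$ minus its $\gamma$-mean. For $|t|\le1$ set
$$d\pi_t=(1+tq(y))\,p(x,y)\,d\gamma(x)\,d\gamma(y).$$

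The marginals of $\pi_t$ are $\mu_t=(1+tKq)\gamma$ and $\nu_t=(1+tq)\gamma$. They are symmetric, and they satisfy the Hessian bounds because $q$ and $Kq$ are small in $C^2$. By the characterization in Section 2.1, $\pi_t$ is their optimal coupling. The first coordinate of its map is
$$T_t(x)=\rho x_1+\frac{t\,v(x)}{1+t\,u(x)},\qquad u=Kq,\quad v=(\mathcal Lq)_1.$$

Consider the slab $z/\rho-1\le x_1\le z/\rho$. There the bump on $[z,z+1]$ lies between $\rho x_1$ and $\rho x_1+2$. The mirror bump and the centering constant contribute $o(1)$ to $u$ and $v$. Hence $c\le u\le1/2$ and $v\ge c$ on the slab. The $D$th finite difference of $t\mapsto T_t(x)$ at the nodes $t_i=i/D$, $0\le i\le D$, therefore has absolute value
$$\frac{D!}{D^D}\cdot\frac{v\,u^{D-1}}{\prod_i(1+t_iu)}\ge e^{-CD}.$$

Fix $x$ in the slab. Let $S$ be the first coordinate of $\tilde T(x)$, and let $E(x)^2=\sum_i\mathbb E_{t_i}(S-T_{t_i}(x))^2$. We may assume that $E(x)$ is finite. In Lemma 2 we have $\chi\le2\gamma(q^2)\le e^{-z^2/2}$, so $m\chi\le\frac14k^{-1/D}$ and $\sum_{j\ge D}|c_j|\le2E(x)$.

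At the nodes, $T_t(x)$ is thus within $3E(x)$ of a polynomial of degree less than $D$. The $D$th difference of such a polynomial vanishes, so $3\cdot2^DE(x)\ge e^{-CD}$.

The slab has $\gamma$-measure at least $ce^{-z^2/2\rho^2}\ge e^{-CD}m^{-1/\rho^2}$, and $\mu_t\ge\gamma/2$. Integrating $E(x)^2$ over the slab shows that one of the $D+1$ pairs $(\mu_{t_i},\nu_{t_i})$ has risk at least $e^{-CD}m^{-1/\rho^2}$. ∎
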